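\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\renewcommand{\d}{\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vep}{\varepsilon}
\newcommand{\e}{\mathbf e}
\newcommand{\x}{\mathbf x}
\newcommand{\RS}{\mathsf S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\Law}{\mathrm{Law}}

\begin{document}

\title{\bf Replica thresholds and two-moment universality of Gibbs measures in the zero-field Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare, in total variation, the disorder-averaged laws of $n$ replicas of the Sherrington--Kirkpatrick model on $N$ sites under different coupling laws of mean zero and variance one. Suppose first that the external field is zero. If the first nonzero odd moment has order $k$ and $2k$ moments are finite, then at every temperature the distance to the model with symmetrized couplings has exact order $\min\{1,N(n/N)^{k/2}\}$, once $n$ and $N$ exceed a constant. If the first non-Gaussian moment has order $k$ and $2k$ moments are finite, then throughout the high-temperature phase the distance to the Gaussian model vanishes if and only if $n=o(N^{1-2/k})$. For Bernoulli couplings this threshold is $\sqrt N$. Finally, for fixed $n$ and finite fourth moments, we prove universality at every temperature, with no perturbation, under two matching moments at zero field and three matching moments in any field. This last result uses the Aronow--Lopatto theorem on Gaussian overlaps. An example at high temperature shows that two moments need not suffice in a field.

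\medskip
\noindent\emph{Keywords:} Sherrington--Kirkpatrick model; universality; total variation; gauge symmetry; Ghirlanda--Guerra identities; multi-overlaps

\medskip
\noindent\emph{Mathematics Subject Classification:} 82D30, 60K35, 82B44
\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how much can be learned about the law of the couplings of a spin glass from samples of its Gibbs measure. The answer depends on the number of samples and on the number of moments shared by the laws being compared.

Let $\xi$ be a random variable with mean zero and variance one, as all coupling variables below will be. Take independent copies $\xi_e$ indexed by the edges $e=\{i,j\}$ of the complete graph on $\{1,\dots,N\}$. For $\beta>0$ and $h\in\R$, the Sherrington--Kirkpatrick (SK) Hamiltonian on $\Sigma_N=\{-1,1\}^N$ is
\begin{equation}\label{H}
H(\sigma)=\sum_eJ_e\sigma_e+h\sum_{i=1}^N\sigma_i,\qquad J_e=\frac{\beta\xi_e}{\sqrt N},\qquad \sigma_B=\prod_{i\in B}\sigma_i .
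\end{equation}
Its Gibbs measure is $G=e^H/Z$. Replicas $\sigma^1,\sigma^2,\dots$ are independent samples from $G$, and $\la\,\cdot\,\ra$ averages over them. Their multi-overlaps are $R_{a_1\cdots a_r}=N^{-1}\sum_i\sigma_i^{a_1}\cdots\sigma_i^{a_r}$. We study
\begin{equation}\label{dist}
d_{N,n}(\xi,\eta)=\sup_{F:\Sigma_N^n\to[-1,1]}\big|\E\la F\ra_\xi-\E\la F\ra_\eta\big|,
\end{equation}
the $\ell^1$ distance between the measures $\E G^{\otimes n}$ under two disorders. It is nondecreasing in $n$. We write $g$ for a standard Gaussian, and $\widehat\xi$ for the product of $\xi$ and an independent fair sign.

The limiting free energy depends on two moments only, by work of Talagrand \cite{T02}, Carmona and Hu \cite{CH} and Chatterjee \cite{Cha}. For the Gibbs measure, Auffinger and W.-K. Chen \cite{AC} proved that $d_{N,n}(\xi,g)\to0$ for fixed $n$ when four moments match. Y.-T. Chen \cite{YTC} asked whether fewer moments are enough in the SK model, and singled out the Bernoulli disorder. He obtained convergence under three matching moments after adding a Viana--Bray perturbation, in an iterated limit along subsequences. Under two moments he obtained weak convergence of spin distributions in generic mixtures, a class that excludes the SK model. (These papers sum over ordered pairs, which amounts to using $(\xi_{ij}+\xi_{ji})/\sqrt2$ in \eqref{H}.) More recently, Pei \cite{Pei} and Cheng, Liu, Shao and Xu \cite{CLSX} proved universality results at and near the critical temperature, for symmetric couplings and under three matching moments respectively.

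Replacing the couplings one at a time gives $d_{N,n}\le CN^2(n/N)^{k/2}$ when the moments of order less than $k$ agree (Lemma~\ref{lem:rep}). This bound is of no use for $k=3$ or $k=4$. Our results identify the smaller quantity
\begin{equation}\label{Lk}
L_k=N\Big(\frac nN\Big)^{k/2}
\end{equation}
as the relevant one at zero field. It tends to zero exactly when $n=o(N^{1-2/k})$. The same quantity would govern the problem if each coupling were observed separately in Gaussian noise, at signal-to-noise ratio $n/N$; compare the moment-matching bounds of \cite{CL}.

The first main result (Theorem~\ref{thm:odd}) holds at zero field and \emph{every} temperature. If the first nonzero odd moment of $\xi$ has order $k$ and $\E\xi^{2k}<\infty$, then $d_{N,n}(\xi,\widehat\xi)$ lies between constant multiples of $\min\{1,L_k\}$ for all large $n$ and $N$. For example, if $\E\xi^3\ne0$, $\E\xi^4=3$ and $\E\xi^6<\infty$, the theorem gives
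\[
d_{N,n}(\xi,g)\to0\quad\Longleftrightarrow\quad n=o(N^{1/3}).
\]
The proof needs no description of the low-temperature phase. For the upper bound, we show that the gauge symmetry of symmetric disorder \cite{Nis} survives approximately under skewed disorder, and makes the contributions of different edges almost orthogonal. For the lower bound, the influence of one coupling has to be separated from spin correlations of order one. We use some of the replicas to learn these correlations and subtract them from the others.

The second main result (Theorem~\ref{thm:high}) covers even $k$ as well, for $h=0$ and $\beta<1$. If the first non-Gaussian moment of $\xi$ has order $k$ and $\E\xi^{2k}<\infty$, then $d_{N,n}(\xi,g)\to0$ if and only if $L_k\to0$. In particular, Bernoulli and Gaussian couplings are indistinguishable in this phase exactly when $n=o(\sqrt N)$.

The third main result (Theorem~\ref{thm:two}) answers the question of \cite{YTC}. For fixed $n$, finite fourth moments and every $\beta$, we have $d_{N,n}(\xi,g)\to0$ whenever
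\[
h\,\E\xi^3=0 .
\]
Thus two matching moments suffice at zero field, and Bernoulli couplings are covered in any field. Here we use the theorem of Aronow and Lopatto \cite{AL} that limiting overlap arrays of the Gaussian model satisfy the Ghirlanda--Guerra identities \cite{GG}. That theorem concerns weak limits and Gaussian couplings. The distance \eqref{dist} requires identities that are uniform over all test functions, along a path of non-Gaussian laws. We obtain both extensions from one positivity property. Proposition~\ref{prop:field} shows that the condition $h\,\E\xi^3=0$ cannot be dropped.

We do not determine the replica threshold for even $k$ when $\beta\ge1$. The failure of two-moment universality in a field is proved only for small $\beta$, and with one value of $|h|$ excluded. Our lower bounds keep the distance away from zero; they do not assert that the two laws become mutually singular.

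\paragraph{Organization of the paper.} Sections~\ref{sec:odd}, \ref{sec:high} and \ref{sec:two} contain the three main results, in this order. Section~\ref{sec:field} gives the example in a field. The elementary replacement estimates used throughout are collected in Section~\ref{sec:rep}.

\section{The replica threshold for odd moments}\label{sec:odd}

We first fix some conventions. The derivative in $J_e$ is $\partial_e$. Constants $c,C>0$ may depend on $\beta$, $h$, $k$ and the coupling laws. In this section and the next they do not depend on $N$ or $n$. To compare two laws $\mu_0,\mu_1$ of $J_e$, we let $\E_t$ refer to i.i.d.\ couplings with law $\mu_t=(1-t)\mu_0+t\mu_1$. Then
\begin{equation}\label{mix}
\frac{\d}{\d t}\E_tf(J)=\sum_e\E_t\int f(J)\big|_{J_e=x}\,(\mu_1-\mu_0)(\d x).
\end{equation}

\begin{thm}\label{thm:odd}
Let $h=0$ and $\beta>0$. Suppose that the first nonzero odd moment of $\xi$ has order $k\ge3$, and that $\E\xi^{2k}<\infty$. Let $\eta$ be a symmetric variable with $\E\eta^{2k}<\infty$ whose even moments agree with those of $\xi$ through order $2k-2$; for instance, $\eta=\widehat\xi$. Then there are constants $c,C,n_0$ such that
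\[
c\min\{1,L_k\}\le d_{N,n}(\xi,\eta)\le C\min\{1,L_k\}\qquad\text{for all }n,N\ge n_0 .
\]
The upper bound holds for all $n\ge1$.
\end{thm}

Until the proof of the theorem, assume that $h=0$, that $\xi$ is bounded, and that its odd moments of order less than $k$ vanish, where $k\ge3$ is odd. Put $s=n/N$ and assume $L_k\le1$, that is, $s^{k/2}\le1/N$. Split the law of $J_e$ into its even and odd parts, $\mu_+$ and $\mu_-$, and set
\[
\mu_t=\mu_++t\mu_-,\qquad P_t=\E_tG^{\otimes n}.
\]
Thus $P_0$ corresponds to $\widehat\xi$ and $P_1$ to $\xi$. The measure $\mu_-$ annihilates polynomials of degree less than $k$ and is carried by an interval $|x|\le CN^{-1/2}$. By Taylor's theorem, with suprema over that interval,
\begin{equation}\label{oddtaylor}
\Big|\int f\,\d\mu_-\Big|\le CN^{-j/2}\sup|f^{(j)}|,\qquad j\le k .
\end{equation}

\begin{prop}\label{prop:gauge}
For $r=1,2$ and $0\le t\le1$, we have $\|\partial_t^rP_t\|_1\le CL_k^r$.
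\end{prop}

\begin{proof}
\textbf{Step 1.} Let $\e=(e_1,\dots,e_r)$ be distinct edges. Let $\varrho_\e(\x)$ be the density, relative to $G^{\otimes n}$, of the measure obtained by replacing each $J_{e_j}$ with $x_j$. Put $Y_\e=\int\varrho_\e(\x)\,\mu_-^{\otimes r}(\d\x)$. By \eqref{mix}, $\partial_t^r\E_t\la F\ra=\sum_\e\E_t\la FY_\e\ra$. Hence
\begin{equation}\label{CS}
\|\partial_t^rP_t\|_1^2\le\sum_{\e,\e'}\E_t\la Y_\e Y_{\e'}\ra .
\end{equation}
Fix $\e,\e'$. Let $A$ be the vertex set of the multigraph formed by these $2r$ edges, and let $B\subset A$ be its set of vertices of odd degree. We will prove
\begin{equation}\label{orth}
\big|\E_t\la Y_\e Y_{\e'}\ra\big|\le Cs^{rk}N^{-|B|/2}.
\end{equation}
Vertices of $A\setminus B$ have degree at least two, so $|A|\le2r+|B|/2$. There are therefore at most $CN^{2r+b/2}$ pairs with $|B|=b$. Given \eqref{orth}, the sum in \eqref{CS} is at most $CN^{2r}s^{rk}=CL_k^{2r}$, as required.

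\medskip\noindent\textbf{Step 2.} We record two properties of $\Xi=\la\varrho_\e(\x)\varrho_{\e'}(\x')\ra$. Write $\Lambda(J)=\log Z$. Let $u$ be the vector with entries $u_j=x_j-J_{e_j}$ at the edges $e_j$ and zero elsewhere, and define $u'$ similarly. Then
\begin{align*}
\log\Xi&=n\big[\Lambda(J+u+u')-\Lambda(J+u)-\Lambda(J+u')+\Lambda(J)\big]\\
&=\sum_{j,j'}(\sqrt n\,u_j)(\sqrt n\,u'_{j'})\int_0^1\!\!\int_0^1\partial_{e_j}\partial_{e'_{j'}}\Lambda(J+au+a'u')\,\d a\,\d a' .
\end{align*}
Derivatives of $\Lambda$ are cumulants of variables bounded by one, and $|\sqrt n\,u_j|,|\sqrt n\,u_j'|\le C$. So the mixed derivatives of $\Xi$ of any fixed order are bounded, uniformly in $N$ and $n$, in the variables
\begin{equation}\label{vars}
\sqrt n\,x_j,\qquad\sqrt n\,x_j',\qquad\sqrt n\,J_f\ \ (f\subset A),\qquad J_f\ \ (f\not\subset A).
\end{equation}

Next, since $h=0$, $\Xi$ is unchanged if we negate all the variables $J_f,x_j,x_j'$ attached to edges that contain a given site $i$. The measure $\mu_-$ is odd. Thus negating the couplings at $i$ multiplies $\la Y_\e Y_{\e'}\ra$ by $-1$ if $i\in B$, and leaves it unchanged otherwise.

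\medskip\noindent\textbf{Step 3.} For $i\in A$, the row $(J_{ij})_{j\notin A}$ has law $\pi_++\pi_-$, where
\[
\pi_\pm=\tfrac12\big(\mu_t^{\otimes(N-|A|)}\pm\mu_{-t}^{\otimes(N-|A|)}\big).
\]
Decompose each such row in this way, and each coupling inside $A$ as $\mu_++t\mu_-$. This writes $\E_t\la Y_\e Y_{\e'}\ra$ as a bounded number of terms. A term is indexed by the set $I$ of rows and the set $S$ of edges inside $A$ for which the odd part is chosen. By the sign rule in Step 2, it vanishes unless every vertex of $B$ belongs to $I$ or to an edge of $S$. So we may assume $|I|+2|S|\ge|B|$.

By telescoping, $\pi_-$ is a sum of at most $N$ product measures, each with one factor $t\mu_-$ and all other factors probability measures. We now apply \eqref{oddtaylor} successively in distinct variables, using the derivative bounds in \eqref{vars}. With $j=3$, each row in $I$ contributes a factor $CN\cdot N^{-3/2}$. With $j=k$, each of the $2r$ variables $x_j,x'_j$ and each edge of $S$ contributes $Cs^{k/2}$. Since $s^{k/2}\le1/N$, the term is at most
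\[
Cs^{rk}N^{-|I|/2-|S|}\le Cs^{rk}N^{-|B|/2}.
\]
This proves \eqref{orth}.
\end{proof}

For the lower bound we construct residual spins that are nearly uncorrelated but not small. The construction is an energy-increment argument, in the spirit of weak regularity \cite{FK}.

Given configurations $\tau^1,\tau^2,\dots$, define maps $p^j:\Sigma_N\to[-1,1]^N$ and $r^j(\sigma)=\sigma-p^j(\sigma)$ as follows. Start from $p^0=0$. Put
\[
c_j(\sigma)=\frac1N\,r^j(\sigma)\cdot r^j(\tau^{j+1})\in[-4,4],
\]
and let $\bar c_j$ be $c_j$ rounded toward zero to a multiple of $1/N$. Let $p^{j+1}(\sigma)$ be the nearest point of $[-1,1]^N$ to
\[
p^j(\sigma)+\tfrac14\bar c_j(\sigma)\,r^j(\tau^{j+1}).
\]
We take the $\tau^j$ to be replicas and call them training replicas. In the rest of this section, brackets around a function of the residuals keep the training replicas fixed, and the outer expectation averages over them. Put $w_j=r^j_1r^j_2$, so that $|w_j|\le4$.

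\begin{lem}\label{lem:res}
We have $\sum_{j\le n}\E_0\la w_j\ra^2\le20$ and $w_j\sigma_1\sigma_2\ge0$. Moreover, there is $c_0>0$ such that $\E_0\la w_j\sigma_1\sigma_2\ra\ge c_0$ for all $j\le n$ and all large $N$.
\end{lem}

\begin{proof}
Projection onto the cube does not increase the distance to $\sigma$. Hence
\[
|r^{j+1}|^2\le|r^j|^2-\tfrac N2\bar c_jc_j+\tfrac N4\bar c_j^2\le|r^j|^2-\tfrac N4\bar c_j^2 .
\]
It follows that $\sum_j\bar c_j^2\le4$, and so $\sum_{j\le n}c_j^2\le10$. The average of $c_j^2$ over $\sigma$ and $\tau^{j+1}$ is $N^{-2}\sum_{i,i'}\la r^j_ir^j_{i'}\ra^2$. The construction commutes with permutations of the sites, so this average has expectation at least $\frac12\E_0\la w_j\ra^2$. This proves the first claim. The second follows from $r^j_i\sigma_i=|r^j_i|$.

For the last claim, Hoeffding's inequality and a union bound give $\max H\le CN$ with probability at least $1/2$. Let $\mathrm{ent}$ denote the binary entropy. Apply the Gibbs variational inequality to the law obtained by flipping each spin of $\sigma$ independently with probability $y$. This gives $\log Z\ge N\,\mathrm{ent}(y)+(1-2y)^2H(\sigma)$. Choosing $y$ small, we get $\max_\sigma G(\sigma)\le e^{-cN}$ on the above event.

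For fixed training replicas, $p^j(\sigma)$ is determined by $\bar c_0(\sigma),\dots,\bar c_{j-1}(\sigma)$. It therefore takes at most $(8N+1)^n=e^{o(N)}$ values. If $\sum_i|r_i^j(\sigma)|\le\delta N$, then $\sigma$ differs from the sign vector of $p^j(\sigma)$ in at most $\delta N$ places. There are at most $\exp(N\,\mathrm{ent}(\delta)+o(N))$ such configurations. For a small fixed $\delta$, their Gibbs mass is $o(1)$ on our event. Consequently
\[
\E_0\la|r_1^j||r_2^j|\ra+\frac4N\ge\E_0\Big\la\Big(\frac1N\sum_i|r_i^j|\Big)^2\Big\ra\ge\frac{\delta^2}3
\]
for large $N$.
\end{proof}

\begin{prop}\label{prop:lower}
If $\E\xi^k\ne0$, then $\|\partial_tP_t|_{t=0}\|_1\ge cL_k$ whenever $n$ and $N$ exceed a constant.
\end{prop}

\begin{proof}
\textbf{Step 1.} We reduce the claim to one edge. By \eqref{mix}, $\partial_tP_t|_{t=0}=\sum_eT_e$, where $T_e=\int\E_0G^{\otimes n}|_{J_e=x}\,\mu_-(\d x)$. Multiplying all replicas sitewise by $\vep\in\Sigma_N$ multiplies $T_e$ by $\vep_e$. For uniform $\vep$, Bonami's inequality \cite[Chapter~9]{OD} gives $\E_\vep|\sum_ea_e\vep_e|\ge\frac19(\sum_ea_e^2)^{1/2}$. Summing over $\Sigma_N^n$, and using Cauchy--Schwarz and site symmetry, we obtain
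\[
\Big\|\sum_eT_e\Big\|_1\ge\frac19\Big\|\Big(\sum_eT_e^2\Big)^{1/2}\Big\|_1\ge\frac19\binom N2^{1/2}\|T_{\{1,2\}}\|_1 .
\]
It remains to find $F$ with $|F|\le1$ and $|T_{\{1,2\}}(F)|\ge cs^{k/2}$.

\medskip\noindent\textbf{Step 2.} Let $\gamma>0$ be a small constant and $M_0=\lfloor n/(k+1)\rfloor$. For large $n$, Lemma~\ref{lem:res} and comparison with the harmonic series give an integer $M\in[\gamma M_0,M_0]$ with
\[
M\,\E_0\la w_M\ra^2\le\frac{40}{\log(1/\gamma)} .
\]
Write $w=w_M$. Use $M$ replicas for training and $k$ further disjoint groups $I_1,\dots,I_k$ of $M$ replicas each. Define
\[
F=\prod_{j=1}^k\sin\Big(M^{-1/2}\sum_{\ell\in I_j}w(\sigma^\ell)\Big).
\]

Let $\E^*$ be the expectation under which $J_{12}=0$, the other couplings have law $\mu_+$, and the training replicas come from the resulting Gibbs measure. Put
\[
a=\la w\sigma_1\sigma_2\ra\ge0,\qquad b=\sqrt M\la w\ra,\qquad v=\la w^2\ra\le16,\qquad\omega=\min\{|b|,1\}+M^{-1/2}.
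\]
By Lemma~\ref{lem:rep}(1), setting $J_{12}=0$ changes the law of the training replicas by $O(\sqrt s)$ in total variation. For fixed training replicas, it changes $a$ and $b$ by $O(\sqrt s)$. Since $s\le N^{-2/k}$, for large $N$ we have
\begin{equation}\label{star}
\E^*a\ge\frac{c_0}2,\qquad\E^*\omega^2\le\frac{80}{\log(1/\gamma)}+\frac2M+C\sqrt s .
\end{equation}

\medskip\noindent\textbf{Step 3.} Let $\Phi(x)$ be the full expectation of $F$ when $J_{12}=x/\sqrt M$. Let $\varrho(x)$ be the density of the training replicas at this value of $J_{12}$, relative to their law at $J_{12}=0$. Then
\[
\Phi(x)=\E^*\big[\varrho(x)\phi(x)^k\big],\qquad\phi(x)=\operatorname{Im}z(x)^M,\qquad z(x)=\big\la e^{\mathrm iw/\sqrt M}\big\ra_{J_{12}=x/\sqrt M}.
\]
By Lemma~\ref{lem:rep}(1), the derivatives of $\phi$ and $\Phi$, and the $L^2$ norms of the derivatives of $\varrho$ at zero, are bounded by constants that depend only on their order. When $|b|\le1$,
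\[
z(0)=1+\frac{\mathrm ib-v/2}M+O(M^{-3/2}),\qquad z'(0)=\frac{\mathrm ia}M+O(M^{-3/2}).
\]
These expansions give
\[
|\phi(0)|\le C\omega,\qquad|\phi'(0)-ae^{-v/2}|\le C\omega ,
\]
and both bounds are trivial when $|b|>1$. In the Leibniz expansion of $(\varrho\phi^k)^{(k)}(0)$, every term other than $k!\,\phi'(0)^k$ contains a factor $\phi(0)$. Therefore
\[
\Phi^{(k)}(0)\ge k!\,e^{-8k}(\E^*a)^k-C_k(\E^*\omega^2)^{1/2}.
\]
By \eqref{star}, we can fix $\gamma$ and then a lower bound on $n$ and $N$ so that $\Phi^{(k)}(0)\ge c$. Taylor's theorem now gives
\[
|T_{\{1,2\}}(F)|=\Big|\int\Phi(\sqrt Mx)\,\mu_-(\d x)\Big|\ge c\,|\E\xi^k|\Big(\frac MN\Big)^{k/2}-C\Big(\frac MN\Big)^{(k+1)/2}.
\]
This is at least $cs^{k/2}$ for large $N$, because $M\ge\gamma M_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
By Lemma~\ref{lem:rep}(3), choose a bounded $\xi'$ with the same first $2k$ moments as $\xi$. By Lemma~\ref{lem:rep}(2), both $d_{N,n}(\xi,\xi')$ and $d_{N,n}(\eta,\widehat{\xi'})$ are at most $CL_k^2$. For $L_k\le1$, apply Propositions~\ref{prop:gauge} and \ref{prop:lower} to $\xi'$ and expand $P_1-P_0$ in $t$. This gives
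\[
cL_k-CL_k^2\le d_{N,n}(\xi,\eta)\le CL_k ,
\]
where only the left inequality requires $n$ to be large. The upper bound of the theorem follows, since $d_{N,n}\le2$. The lower bound follows when $L_k\le L_*$, for a small constant $L_*$. If $L_k>L_*$ and $N$ is large, discard replicas until $L_k\in[L_*/2,L_*]$ and use monotonicity in $n$.
\end{proof}

\section{The replica threshold at high temperature}\label{sec:high}

A discrepancy in an even moment is gauge invariant, so Proposition~\ref{prop:gauge} does not apply to it. For $\beta<1$, the smallness of correlations takes its place.

\begin{thm}\label{thm:high}
Let $h=0$ and $0<\beta<1$. Suppose that $k\ge3$ is the least integer with $\E\xi^k\ne\E g^k$, and that $\E\xi^{2k}<\infty$. For any sequence $n=n(N)$,
\[
\lim_{N\to\infty}d_{N,n}(\xi,g)=0\quad\Longleftrightarrow\quad n=o(N^{1-2/k}).
\]
\end{thm}

Write $m_e=\la\sigma_e\ra$ and $\Gamma_{ef}=\la\sigma_e\sigma_f\ra-m_em_f$. In the next lemma, $\|\cdot\|_p$ is the norm in the disorder. Its first step recalls a classical estimate for the Gaussian model; see \cite[Chapter~11]{TII}.

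\begin{lem}\label{lem:corr}
Let $h=0$ and $\beta<1$, and let $\xi$ be symmetric and bounded. For every $p\ge2$,
\[
\|m_e\|_p\le C_pN^{-1/2},\qquad\|\Gamma_{ef}\|_p\le C_pN^{-|e\triangle f|/4}.
\]
The constants depend on $\xi$ only through a bound on $|\xi|$.
\end{lem}

\begin{proof}
\textbf{Step 1.} All moments of $\sqrt NR_{12}$ are bounded, uniformly over inverse temperatures at most $\beta$. By Lemma~\ref{lem:rep}(4), it suffices to check this for Gaussian couplings. Choose $\lambda>0$ with $\beta^2+2\lambda<1$, and set
\[
X=\log(Z/\E Z),\qquad W=\log\la e^{\lambda NR_{12}^2}\ra\ge0 .
\]
Direct integration gives $\E e^{W+2X}\le(1-\beta^2-2\lambda)^{-1/2}$. This implies $\|W\|_p\le C_p+2\|X\|_p$ and, by the Paley--Zygmund inequality, $\P(X\ge-1)\ge c$. The squared gradient of $X$ in the Gaussian variables is at most $N\la R_{12}^2\ra\le W/\lambda$. The Gaussian Poincar\'e inequality in $L^p$ then gives $\|X-\E X\|_p\le C_p\|W\|_p^{1/2}$. Since $\E X\le0$, these bounds yield $\|W\|_p\le C_p(1+\|W\|_p^{1/2})$, so $\|W\|_p$ is bounded. Finally, $\la(NR_{12}^2)^p\ra\le C_p(1+W)^p$.

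\medskip\noindent\textbf{Step 2.} It suffices to prove $\|\la\sigma_B\ra\|_p\le C_pN^{-|B|/4}$ for $|B|\in\{2,4\}$. Let $f$ range over the edges that meet $B$, and let $\la\,\cdot\,\ra'$ be the Gibbs average with these couplings removed. By Jensen's inequality, $\la\exp\sum_fJ_f\sigma_f\ra'\ge1$. Also $\prod_f\cosh J_f\le C$. Hence
\[
|\la\sigma_B\ra|\le C\Big|\Big\la\sigma_B\prod_f(1+\sigma_f\tanh J_f)\Big\ra'\Big| .
\]
Apply Bonami's inequality to the signs of these $J_f$. For a suitable constant $A$ and large $N$, the square of the conditional $L^p$ norm is at most a constant times
\[
\sum_S\tanh^{|S|}(A/N)\Big(\Big\la\sigma_B\prod_{f\in S}\sigma_f\Big\ra'\Big)^2\le\Big\la\tau_B\exp\Big(\frac AN\sum_f\tau_f\Big)\Big\ra',\qquad\tau_i=\sigma_i^1\sigma_i^2 .
\]
The exponent equals $AR'\sum_{i\in B}\tau_i+\frac AN\sum_{f\subset B}\tau_f$, where $R'=N^{-1}\sum_{i\notin B}\tau_i$. The $\tau_i$, $i\in B$, are independent fair signs. Averaging over them bounds the right side by $C_p\la(|R'|+N^{-1/2})^{|B|}\ra'$. Now apply Step 1 to the sites outside $B$.
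\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
In Steps 1 and 2, $k\ge4$ is even and $s=n/N\le1$. We compare two bounded symmetric variables $\xi^0,\xi^1$ whose moments of order less than $k$ agree. The corresponding laws of $J_e$ are $\mu_0,\mu_1$. Lemma~\ref{lem:corr} applies uniformly along $\mu_t$.

\medskip\noindent\textbf{Step 1.} Replacing $J_e$ by $x$ multiplies $G$ by
\begin{equation}\label{onedens}
1+u_e(x)(\sigma_e-m_e),\qquad u_e(x)=\frac{\tanh(x-J_e)}{1+m_e\tanh(x-J_e)} .
\end{equation}
For $j\ge1$, the integrals $I_{e,j}=\int u_e^j\,\d(\mu_1-\mu_0)$ satisfy $|I_{e,j}|\le C^jN^{-\max\{j,k\}/2}$. This follows from Taylor's theorem if $j<k$, and from $|u_e|\le CN^{-1/2}$ otherwise. The argument for \eqref{CS} gives
\begin{align}
d_{N,n}(\xi^0,\xi^1)^2&\le\sup_t\sum_{e,f}\sum_{j=1}^n\binom nj\E_t\big[\Gamma_{ef}^jI_{e,j}I_{f,j}\big]\notag\\
&\le C\sup_t\sum_{e,f}\E_t\big[nN^{-k}|\Gamma_{ef}|+s^k\Gamma_{ef}^2\big]\le C\big(nN^{3-k}+L_k^2\big).\label{evenupper}
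\end{align}

\medskip\noindent\textbf{Step 2.} Suppose that $\delta=\E(\xi^1)^k-\E(\xi^0)^k\ne0$ and that $L_k$ is bounded below. Consider
\[
U=N^{k/2-2}\binom nk^{-1}\sum_{\ell_1<\dots<\ell_k}\sum_e\sigma_e^{\ell_1}\cdots\sigma_e^{\ell_k},
\]
which is an affine function of the sum of the squared $k$-overlaps. Its Gibbs mean $N^{k/2-2}\sum_em_e^k$ is bounded in $L^2$. By Hoeffding's decomposition, its Gibbs variance is
\[
N^{k-4}\sum_{j=1}^k\binom kj^2\binom nj^{-1}\sum_{e,f}\Gamma_{ef}^j(m_em_f)^{k-j}.
\]
By Lemma~\ref{lem:corr} and H\"older's inequality, the term $j=1$ has expectation at most $C/n$. Each other term has expectation at most $CN^{-2}s^{-j}\le CL_k^{-2}$. Thus $\E_t\la U^2\ra$ is bounded.

By \eqref{onedens}, replacing $J_f$ by $x$ changes $m_e$ to $m_e+u_f(x)\Gamma_{ef}$. Hence
\[
\frac{\d}{\d t}\E_tm_e^k=\sum_f\sum_{j=1}^k\binom kj\E_t\big[m_e^{k-j}\Gamma_{ef}^jI_{f,j}\big].
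\]
The term with $f=e$ and $j=k$ is $N^{-k/2}(\beta^k\delta+o(1))$. After multiplication by $N^{k/2}$, the other terms with $f=e$ contribute $O(N^{-1/2})$. The edges adjacent to $e$ contribute $O(N^{1-k/2})$, and those disjoint from $e$ contribute $O(N^{(3-k)/2})$. Consequently $\E_1\la U\ra-\E_0\la U\ra\to\beta^k\delta/2$. By Cauchy--Schwarz,
\begin{equation}\label{meanTV}
\big|\E_1\la U\ra-\E_0\la U\ra\big|^2\le d_{N,n}(\xi^0,\xi^1)\big(\E_0\la U^2\ra+\E_1\la U^2\ra\big),
\end{equation}
so $\liminf d_{N,n}(\xi^0,\xi^1)>0$.

\medskip\noindent\textbf{Step 3.} Return to the setting of the theorem. By monotonicity in $n$ and passage to subsequences, we may assume that $L_k\le1$ and that $L_k$ converges. Then $L_{k+1}\to0$. By Lemma~\ref{lem:rep}(2) and (3), at a cost $o(1)$ we may replace $\xi$ and $g$ by bounded variables $\xi'$ and $g'$ with the same first $2k$ moments, where $g'$ is symmetric.

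If $k$ is even, Proposition~\ref{prop:gauge} with $k+1$ gives $d_{N,n}(\xi',\widehat{\xi'})\to0$, and Steps 1 and 2 apply to $\widehat{\xi'}$ and $g'$. If $k$ is odd, \eqref{evenupper} with $k+1$ gives $d_{N,n}(\widehat{\xi'},g')\to0$, and Theorem~\ref{thm:odd} applies to $\xi'$ and $\widehat{\xi'}$.
\end{proof}

\section{Universality under two or three matching moments}\label{sec:two}

From now on the number of replicas is fixed, and constants may depend on it.

\begin{thm}\label{thm:two}
Let $\beta>0$ and $h\in\R$. If $\E\xi^4<\infty$ and $h\,\E\xi^3=0$, then
\[
\lim_{N\to\infty}d_{N,n}(\xi,g)=0\qquad\text{for every }n\ge1 .
\]
\end{thm}

By Lemma~\ref{lem:rep}(2) and (3), we may assume that $\xi$ is bounded. When $h=0$, Proposition~\ref{prop:gauge} with $k=3$ lets us replace $\xi$ by $\widehat\xi$. We therefore assume in this section that $\xi$ is bounded and $\E\xi^3=0$. Let $\nu_t=\E_t\la\,\cdot\,\ra$ interpolate between $g$ at $t=0$ and $\xi$ at $t=1$. Put $Q_{ab}=R_{ab}^2$, and write $Q_A$ for the submatrix on a set $A$ of indices.

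We use the following result of Aronow and Lopatto \cite[Theorems~1.1 and 1.2, Corollary~1.4]{AL}. Under $\nu_0$, the array $(R_{ab})_{a\ne b}$ converges in law. The limit is $(U_{ab})$ if $h\ne0$, and $(\vep_a\vep_bU_{ab})$ with independent fair signs $\vep_a$ if $h=0$. The array $U$ is nonnegative and ultrametric, meaning that $U_{bc}\ge\min\{U_{ab},U_{ac}\}$. The array $Q_{ab}=U_{ab}^2$ satisfies the Ghirlanda--Guerra identities
\begin{equation}\label{GG}
M\,\Law(Q_{a,M+1}\mid\cF_M)=\zeta+\sum_{b\le M,\ b\ne a}\delta_{Q_{ab}},\qquad a\le M .
\end{equation}
Here $\zeta$ is the law of $U_{12}^2$, and $\cF_M$ is generated by $Q_{\{1,\dots,M\}}$.

By Lemma~\ref{lem:rep}(4), the law of finitely many replicas under $\nu_t$ is at most a constant times their law under $\nu_0$. In particular, every limit of $(Q_{ab})$ under $\nu_t$ is ultrametric.

We need a notation for the sums produced by differentiating Gibbs averages. Suppose that the other factors in an average involve only the first $M$ replicas. For $K\ge M$, the average with a factor $\sum_{b\le K}Y_b$ is affine in $K$. Its value at $K=0$ is the average with the factor
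\[
\RS_bY_b=\sum_{b\le M}Y_b-MY_{M+1}.
\]
Iterated sums are expanded one after another, with $M$ increased to cover the replicas already introduced. An iterated sum is the value at $K=0$ of a polynomial in $K$. So, inside averages, it depends neither on the choice of $M$ nor on the order of expansion. Products of sums are read as iterated sums, and restrictions such as $b\ne1$ omit the corresponding terms. For example, $\partial_e\la F\ra=\la F\,\RS_b\sigma_e^b\ra$.

Taylor's theorem in \eqref{mix} gives, uniformly in $t$ and $|F|\le1$,
\begin{equation}\label{flow}
\frac{\d}{\d t}\nu_t(F)=\frac{\beta^4(\E\xi^4-3)}{48}\,\nu_t(F\cL)+O(N^{-1/2}),\qquad\cL=\RS_a\RS_b\RS_c\RS_dR_{abcd}^2 .
\end{equation}
This is the fourth-order term isolated in \cite{YTC}. There it is removed by a diluted perturbation, through identities of the type found in \cite{DF}. We show that it vanishes without one.

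The next three lemmas are versions of known facts. The first is stochastic stability \cite{ACo}. Let $\iota(\sigma)=\sigma\otimes\sigma/N$, a unit vector in $\R^{N\times N}$. Let $\mathbf g$ be an independent standard Gaussian vector in this space. Write $\nu_{t,\lambda}$ for the average after $\sqrt\lambda\,\mathbf g\cdot\iota(\sigma)$ is added to $H$.

\begin{lem}\label{lem:stab}
For fixed $t$, $\sup_{|F|\le1}|\nu_{t,\lambda}(F)-\nu_t(F)|\to0$, uniformly for bounded $\lambda$. This remains true if $\beta$ is replaced by a sequence $\beta_N\to\beta$.
\end{lem}

\begin{proof}
We follow \cite[Section~2]{YTC}. Let $H^0=\sum_eJ_e\sigma_e$. The added term changes $\log Z$ by $O(1)$ in $L^1$. Hence $N^{-1}\log Z$ still converges in $L^1$ to the Parisi formula \cite{CH}, which is differentiable in $\beta$ \cite[Theorem~3.7]{Pan}. These facts imply $\nu_{t,\lambda}|H^0-\la H^0\ra|=o(N)$ \cite[Theorem~3.8]{Pan}. Approximate integration by parts gives
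\[
\frac{\beta^2}2\,\nu_{t,\lambda}(F\,\RS_a\RS_bQ_{ab})=\frac1N\nu_{t,\lambda}\big(F\,\RS_aH^0(\sigma^a)\big)+O(N^{-1/2})=o(1),
\]
uniformly in $F$. The left side is $\beta^2\partial_\lambda\nu_{t,\lambda}(F)$, and it is bounded. Integrate in $\lambda$. The same proof applies to $\beta_N$, after the factor $\beta_N/\beta$ is absorbed in the couplings.
\end{proof}

The second lemma is the usual reconstruction of an ultrametric array from \eqref{GG}; compare \cite{BR}.

\begin{lem}\label{lem:tag}
Let $Q$ be an exchangeable ultrametric array in $[0,1]$ that satisfies \eqref{GG}. Suppose that, for a given $M$, \eqref{GG} also holds with a $\sigma$-field $\cF\supset\cF_M$ in place of $\cF_M$. For nonempty $A\subset\{1,\dots,M\}$ and bounded measurable $v$,
\[
\E\big[\RS_{b\notin A}\,v(Q_{A\cup\{b\}})\bigm|\cF\big]=-|A|\,\E\big[v(Q_{A\cup\{M+1\}})\bigm|Q_A\big].
\]
\end{lem}

\begin{proof}
Put $O_b=(Q_{ab})_{a\in A}$. We compare the signed measures
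\[
\sum_{b\le M,\ b\notin A}\delta_{O_b}-M\,\Law(O_{M+1}\mid\cF)\qquad\text{and}\qquad-|A|\,\Law(O_{M+1}\mid Q_A).
\]
Both are carried by the vectors $o$ that extend $Q_A$ ultrametrically. Among these vectors, any two sets of the form $\{o_a\ge q\}$ are nested or disjoint, and such sets generate the Borel $\sigma$-field. By \eqref{GG}, both measures give $\{o_a\ge q\}$ the mass $-\zeta([q,1])-\#\{b\in A\setminus\{a\}:Q_{ab}\ge q\}$. So they coincide.
\end{proof}

The third lemma is reproducibility \cite{MV}. For perturbed and generic models, see \cite{Pspin,AJ}.

\begin{lem}\label{lem:four}
Let $A=\{1,2,3,4\}$. There is a bounded measurable function $v$ such that $R_{1234}^2=v(Q_A)$ almost surely in every subsequential limit under any $\nu_t$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:rep}(4), it suffices to treat $t=0$. Up to $O(1/N)$, site symmetry expresses averages of $R_{1234}^2$ and $R_{1234}^4$ through the spins at two and four fixed sites. Remove these sites. The remaining system has inverse temperature $\beta-O(1/N)$, and a perturbation with bounded $\lambda$ restores the value $\beta$. By Lemma~\ref{lem:stab}, its overlap array has the limit described above.

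Given $U$, with $U_{aa}=1$, let $(y_i^a)_{a\ge1}$, $1\le i\le4$, be independent Gaussian sequences with mean $h$ and covariance $\beta^2U$. Put
\[
\psi_a=\cosh y_1^a\cosh y_2^a,\qquad\chi=\prod_{a\in A}\sinh y_1^a\sinh y_2^a,
\]
and define $\psi',\chi'$ in the same way from $y_3,y_4$. A bar will denote the limit of empirical averages over $a$. The cavity calculation gives, for continuous $F$,
\begin{equation}\label{cav}
\nu_0\big(F(Q_A)R_{1234}^2\big)\to\E\frac{F(Q_A)\chi}{(\overline\psi)^4},\qquad\nu_0(R_{1234}^4)\to\E\frac{\chi\chi'}{(\overline{\psi\psi'})^4}.
\end{equation}
To pass to the limit here, truncate the Gaussian fields and approximate the reciprocal denominators by polynomials; the denominators are at least one. When $h=0$, the signs $\vep_a$ cancel in $\psi,\chi,\psi',\chi'$.

Define $v(Q_A)=\E[\chi(\overline\psi)^{-4}\mid Q_A]$. By \eqref{cav}, this is the conditional mean of $R_{1234}^2$ given $Q_A$. It remains to show that the second limit in \eqref{cav} equals $\E v^2$.

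Truncate at a level $T$, and put $\omega_a=\min\{\psi_a,T\}-1$ and $\omega'_a=\min\{\psi'_a,T\}-1$. We claim that, for $x,x'\in[0,1]$,
\begin{equation}\label{factor}
\E\frac{\chi\chi'}{\big(\overline{(1+x\omega)(1+x'\omega')}\big)^4}=\E[v_xv_{x'}],\qquad v_x=\E\Big[\frac{\chi}{(1+x\overline\omega)^4}\Bigm|Q_A\Big].
\end{equation}
Both sides are real analytic, so we compare derivatives at the origin. Each Taylor coefficient of $\E\chi\chi'\prod_{4<b\le K}(1+x\omega_b)(1+x'\omega_b')$ is a polynomial in $K$. By exchangeability, its value at $K=0$ is the corresponding coefficient on the left of \eqref{factor}. The derivative of order $(j,j')$ on the left is therefore $\E[X_jX_{j'}]$, where
\[
X_j=\RS_{b_1,\dots,b_j}\,\E[\chi\,\omega_{b_1}\cdots\omega_{b_j}\mid U]
\]
and the indices are distinct and outside $A$. The summand is a bounded function of $Q_{A\cup\{b_1,\dots,b_j\}}$. Applying Lemma~\ref{lem:tag} $j$ times, we may replace $X_j$, in any average with other functions of the overlaps, by
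\[
(-4)(-5)\cdots(-3-j)\,\E[\chi\,\omega_5\cdots\omega_{4+j}\mid Q_A]=\partial_x^jv_x\big|_{x=0}.
\]
This proves \eqref{factor}. Take $x=x'=1$ and let $T\to\infty$ by dominated convergence.
\end{proof}

We come to the main step. For a $1$-Lipschitz function $u$ on $[0,1]$ with $u(0)=0$, put
\[
\cD=\RS_{b\ne1}\,u(Q_{1b})+\int u\,\d\zeta .
\]
The identities \eqref{GG} say that $\cD$ has conditional mean zero. The iterated sum $\cD^2$ is not the square of a random variable, and it has no evident sign. We show that it nevertheless behaves like a square.

\begin{prop}\label{prop:GG}
For every $t\in[0,1]$ and $n\ge1$,
\[
\lim_{N\to\infty}\sup_{F:\Sigma_N^n\to[-1,1]}|\nu_t(F\cD)|=0 .
\]
\end{prop}

\begin{proof}
\textbf{Step 1.} We approximate $f(\sigma)=u(Q(\sigma^1,\sigma))$ by a quadratic form in $\sigma$. Given the couplings and $\sigma^1$, let $V$ minimize $\la(f-V\cdot\iota)^2\ra$ over the unit ball of $\R^{N\times N}$, and take the minimizer of least norm. Here and in the next display $\sigma^1$ is held fixed. Put $\phi=f-V\cdot\iota$, so that $|\phi|\le2$. We claim that
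\begin{equation}\label{approx}
\nu_t\big(\phi(\sigma^2)^2\big)\to0 .
\end{equation}
Optimality gives $V\cdot\la\phi\iota\ra=|\la\phi\iota\ra|$. Thus $\la\phi^2\ra=\la\phi f\ra-|\la\phi\iota\ra|$, and
\[
\la\phi^2\ra^2\le\la\phi f\ra^2-|\la\phi\iota\ra|^2=-\la\phi(\sigma^2)\phi(\sigma^3)K_{23}\ra,\qquad K_{ab}=Q_{ab}-u(Q_{1a})u(Q_{1b}).
\]
If $Q$ is ultrametric, then $(K_{ab})_{2\le a,b\le M+1}$ is positive semidefinite. Indeed, each relation $Q_{ab}\ge q$ is then an equivalence relation. Keeping only the class of $1$ and using $|u'|\le1$, we get
\[
\sum_{a,b}x_ax_bQ_{ab}\ge\int_0^1\Big(\sum_ax_a\mathbf 1_{\{Q_{1a}\ge q\}}\Big)^2\d q\ge\Big(\sum_ax_au(Q_{1a})\Big)^2 .
\]
Asymptotic ultrametricity therefore gives $\liminf\nu_t\big(\sum_{a,b=2}^{M+1}\phi(\sigma^a)\phi(\sigma^b)K_{ab}\big)\ge0$. The diagonal terms sum to at most $4M$. Hence the upper limit of the mean of $\la\phi^2\ra^2$ is at most $4/(M-1)$. Letting $M\to\infty$ proves \eqref{approx}.

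\medskip\noindent\textbf{Step 2.} We show that, for every $y\in\R$ and every fixed number of replicas,
\begin{equation}\label{pos}
\liminf_{N\to\infty}\inf_{0\le F\le1}\nu_t\big(F(\cD-y)^2\big)\ge0 .
\end{equation}
Fix $\lambda>0$ and put $c=\int u\,\d\zeta-y$. The vector $V$ was defined from the unperturbed measure, so for given $\sigma^1$ it does not depend on $\mathbf g$. Two Gaussian integrations by parts give
\begin{align*}
0&\le\nu_{t,\lambda}\Big(F\big(\lambda^{-1/2}\mathbf g\cdot V-V\cdot\iota(\sigma^1)+c\big)^2\Big)\\
&=\nu_{t,\lambda}\Big(F\big(\RS_{b\ne1}V\cdot\iota(\sigma^b)+c\big)^2\Big)+\frac1\lambda\nu_{t,\lambda}(F|V|^2).
\end{align*}
By Jensen's inequality in the normalizing factor, the perturbed law of two replicas, averaged over $\mathbf g$, is at most $e^{8\lambda}G^{\otimes2}$. So \eqref{approx} holds under $\nu_{t,\lambda}$ as well. We may thus replace $V\cdot\iota(\sigma^b)$ by $u(Q_{1b})$ for $b\ne1$, with error $o(1)$. Lemma~\ref{lem:stab} then lets us replace $\nu_{t,\lambda}$ by $\nu_t$. The left side of \eqref{pos} is therefore at least $-1/\lambda$, and $\lambda$ is arbitrary.

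\medskip\noindent\textbf{Step 3.} Put $W_N(t)=\nu_t(\cD^2)$. The identities \eqref{GG} in the Gaussian limit give $W_N(0)\to0$. Applying \eqref{pos} to $(1\pm F)/2$ gives
\begin{equation}\label{dom}
\sup_{|F|\le1}|\nu_t(F\cD^2)|\le W_N(t)+o(1).
\end{equation}
By \eqref{flow}, $W_N'(t)$ is a constant multiple of $\nu_t(\cD^2\cL)$, up to $o(1)$. Expand $\cL$ first. It becomes a bounded function of five replicas, to which \eqref{dom} applies. Therefore
\[
|W_N'(t)|\le C|W_N(t)|+\vep_N(t),
\]
where $\vep_N$ is bounded and tends to zero pointwise. Gronwall's inequality gives $W_N(t)\to0$ for every $t$.

Finally, expand the square in \eqref{pos} for $y$ and for $-y$, and use \eqref{dom}. This yields $\limsup_N\sup_{0\le F\le1}|\nu_t(F\cD)|\le|y|/2$. Let $y\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By \eqref{flow} and dominated convergence, it suffices to show that $\nu_t(F_N\cL)\to0$ for each fixed $t$ and each sequence $F_N:\Sigma_N^n\to[-1,1]$. Pass to a subsequence along which $F_N$ and all the multi-overlaps converge jointly in law, and denote the limit of $F_N$ by $F$.

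Proposition~\ref{prop:GG} allows arbitrary test functions. Hence the limiting array satisfies \eqref{GG}, and for $M\ge n$ it still does so when $F$ is adjoined to $\cF_M$.

Split $\cL$ according to the coincidences among its four indices. Each part is a sum over distinct indices whose summand is $1$, a squared overlap, or a squared $4$-overlap. By Lemma~\ref{lem:four}, in the limit the summand is a bounded function of the matrix $Q$ on these indices. Lemma~\ref{lem:tag} removes the indices one at a time, from the innermost outward. When a single index $a$ remains, the summand is a constant that does not depend on $a$. Since $\RS_a1=0$, each part has average zero against $F$. Thus $\nu_t(F_N\cL)\to0$.
\end{proof}

\section{Failure of two-moment universality in a field}\label{sec:field}

A nonzero field destroys the gauge symmetry. The third moment can then shift the magnetization on the scale of its fluctuations, and one replica detects this.

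\begin{prop}\label{prop:field}
Let $h\ne0$ and $3\tanh^4h\ne1$. There is $\beta_0(h)>0$ such that, if $0<\beta<\beta_0(h)$, $\E\xi^4<\infty$ and $\E\xi^3\ne0$, then $\liminf_{N\to\infty}d_{N,1}(\xi,g)>0$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:rep}, we may take $\xi$ bounded. The calculations below also apply to $\xi=g$. We write $K$ for absolute constants and assume $\beta\le1$. Choose $q\in[0,1]$ with $q=\E\tanh^2(h+\beta\sqrt qg)$, and put $m=\E\tanh(h+\beta\sqrt qg)$.

\medskip\noindent\textbf{Step 1.} Let $\nu=\E\la\,\cdot\,\ra$, and let $\tilde\nu_1$ be the same average with Gaussian couplings at site $N$. The proof of Lemma~\ref{lem:rep}(4), applied to these $N-1$ edges with a third-order remainder, gives
\begin{equation}\label{row}
|\nu(f)-\tilde\nu_1(f)|\le CN^{-1/2}\nu(|f|).
\end{equation}
The Gaussian cavity interpolation $\tilde\nu_t$ of \cite[Section~1.6]{TI} is valid for any Hamiltonian on the first $N-1$ sites. Under $\tilde\nu_0$, site $N$ is decoupled and has field $h+\beta\sqrt qg$. Also
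\[
\partial_t\tilde\nu_t(f)=\frac{\beta^2}2\tilde\nu_t\big(f\,\RS_a\RS_{b\ne a}\sigma_N^a\sigma_N^b(R^-_{ab}-q)\big),
\]
where the minus sign means that site $N$ is omitted from the overlap. In particular, $\tilde\nu_t(f)\le K\tilde\nu_1(f)$ for nonnegative functions of at most six replicas.

Apply these relations to $f=(\sigma_N^1\sigma_N^2-q)(R_{12}^--q)$, for which $\tilde\nu_0(f)=0$. By site symmetry, $D=\nu((R_{12}-q)^2)$ satisfies $D\le K\beta^2D+C\sqrt{D/N}+C/N$. So $D\le C/N$ for small $\beta$. The choice $f=(\sigma_N^1-m)(R_1^--m)$ then gives
\begin{equation}\label{varM}
\nu\big((R_1-m)^2\big)\le C/N .
\end{equation}

\medskip\noindent\textbf{Step 2.} Put $f_1=\sigma_N^1$, $f_2=\sigma_N^1\sigma_N^2$ and $\Delta=\nu(R_{12})-q$. By Step 1, $\partial_t^2\tilde\nu_t(f_j)=O(1/N)$ and $\tilde\nu_0(R_{12}^--q)=\Delta+O(1/N)$. Expand $\tilde\nu_1(f_j)$ at $t=0$, and keep the third-order term in the replacement \eqref{row}. We obtain
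\[
\nu(f_j)-\tilde\nu_0(f_j)=\beta^2a_j\Delta+\frac{\beta^3\E\xi^3}{6\sqrt N}\,b_j+O(1/N),\qquad b_j=\E\,\partial_{\{1,N\}}^3\la f_j\ra,
\]
with $|a_j|,|b_j|\le K$. For $j=2$ the left side is $\Delta$, so $\sqrt N|\Delta|\le K\beta^3|\E\xi^3|+o(1)$. For $j=1$ we get
\[
\Big|\sqrt N\big(\nu(R_1)-m\big)-\tfrac16\beta^3b_1\E\xi^3\Big|\le K\beta^5|\E\xi^3|+o(1).
\]
Remove all couplings at the sites $1$ and $N$. By Jensen's inequality, the resulting Gibbs measure has expected relative entropy at most $\beta^2+o(1)$ with respect to $G$. By Pinsker's inequality, $b_1$ is within $K\beta+o(1)$ of its value for two uncoupled spins. With $T=\tanh h$, \eqref{onedens} shows that this value is
\[
2T(1-T^2)(3T^4-1)\ne0 .
\]
For small $\beta$, the mean of $U=\sqrt N(R_1-m)$ therefore stays away from zero under $\xi$, and tends to zero under $g$. The claim follows from \eqref{varM} and \eqref{meanTV}.
\end{proof}

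\section{Replacement estimates}\label{sec:rep}

These are the standard estimates of Lindeberg's method, as in \cite{CH,Cha,AC}, with the dependence on $n$ made explicit. For related comparisons of replica averages, see \cite{Pei,CLSX}.

\begin{lem}\label{lem:rep}
Let $\beta>0$ and $h\in\R$.
\begin{enumerate}
\item[\rm(1)] Let $\varrho(x)$ be the density of $n$ replicas after $x$ is added to $J_e$, relative to $G^{\otimes n}$. Then $\la\varrho^{(q)}(0)^2\ra\le C_qn^q$. In particular, $|\partial_e^q\la F\ra|\le C_qn^{q/2}$ for $|F|\le1$. Here $C_q$ depends only on $q$.
\item[\rm(2)] Suppose that $\xi$ and $\eta$ have finite absolute moments of order $q$ and equal moments of order less than $q$. Then $d_{N,n}(\xi,\eta)\le CN^2(n/N)^{q/2}$, with $C$ independent of $N$ and $n$. If the moments of order $q$ also agree, $C$ may be replaced by a quantity that tends to zero with $n/N$.
\item[\rm(3)] If $\E|\xi|^q<\infty$, there is a finitely supported variable with the same first $q$ moments. It may be taken symmetric if $\xi$ is.
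\item[\rm(4)] Let $\xi$ be bounded with $\E\xi^3=0$, and let $\E_t$ interpolate between $g$ and $\xi$. For $F\ge0$ on $\Sigma_N^n$, we have $\E_t\la F\ra\le C\,\E_0\la F\ra$, where $C$ depends only on $n$, $\beta$ and a bound on $|\xi|$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) We have $\log\varrho(x)=x\sum_{\ell\le n}\sigma_e^\ell-n\log\la e^{x\sigma_e}\ra$. Its first derivative at zero is a sum of $n$ independent bounded centered variables, so it is $O(\sqrt n)$ in every $L^p$. Its derivative of order $j\ge2$ is at most $C_jn\le C_jn^{j/2}$. Differentiate the exponential.

(2) Use (1) and Taylor's theorem at $x=0$ in \eqref{mix}. If the moments of order $q$ agree, the remainder is at most $C\min\{|\sqrt nx|^q,|\sqrt nx|^{q+1}\}$, and dominated convergence applies.

(3) The mean of the integrable vector $(\xi,\dots,\xi^q)$ lies in the convex hull of its range. Symmetrize the resulting law if necessary.

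(4) The function $\varphi(x)=\E_t\la F\ra|_{J_e=x}$ satisfies $|\varphi'|\le2n\varphi$ and $|\varphi^{(4)}|\le C\varphi$. Hence $|\varphi^{(4)}(x)|\le Ce^{2n|x|}\varphi(0)$ and $\varphi(0)\le C\E_t\la F\ra$. Three moments match, so each term in \eqref{mix} is at most $CN^{-2}\E_t\la F\ra$. Sum over the edges and apply Gronwall's inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACo} M. Aizenman and P. Contucci. On the stability of the quenched state in mean-field spin-glass models. \emph{J. Stat. Phys.} 92 (1998), 765--783.

\bibitem{AL} P. M. Aronow and P. Lopatto. Overlap structure of mixed even $p$-spin models. arXiv:2609.17442.

\bibitem{AC} A. Auffinger and W.-K. Chen. Universality of chaos and ultrametricity in mixed $p$-spin models. \emph{Comm. Pure Appl. Math.} 69 (2016), 2107--2130.

\bibitem{AJ} A. Auffinger and A. Jagannath. On spin distributions for generic $p$-spin models. arXiv:1802.07291.

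\bibitem{BR} F. Baffioni and F. Rosati. Some exact results on the ultrametric overlap distribution in mean field spin glass models (I). \emph{Eur. Phys. J. B} 17 (2000), 439--447.

\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39 (2011), 1012--1041.

\bibitem{CH} P. Carmona and Y. Hu. Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42 (2006), 215--222.

\bibitem{Cha} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213.

\bibitem{YTC} Y.-T. Chen. Universality of Ghirlanda--Guerra identities and spin distributions in mixed $p$-spin models. arXiv:1612.09250.

\bibitem{CLSX} Y. Cheng, S.-H. Liu, Q.-M. Shao and J.-Y. Xu. Critical-window fluctuations and disorder universality for the Sherrington--Kirkpatrick model. arXiv:2609.07446.

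\bibitem{DF} L. De Sanctis and S. Franz. Self-averaging identities for random spin systems. In \emph{Spin Glasses: Statics and Dynamics}, Birkh\"auser, 2009.

\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19 (1999), 175--220.

\bibitem{GG} S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. \emph{J. Phys. A} 31 (1998), 9149--9155.

\bibitem{MV} M. M\'ezard and M. A. Virasoro. The microstructure of ultrametricity. \emph{J. Physique} 46 (1985), 1293--1307.

\bibitem{Nis} H. Nishimori. \emph{Statistical Physics of Spin Glasses and Information Processing}. Oxford University Press, 2001.

\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Pan} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

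\bibitem{Pspin} D. Panchenko. Spin glass models from the point of view of spin distributions. \emph{Ann. Probab.} 41 (2013), 1315--1361.

\bibitem{Pei} Y. R. Pei. Disorder transfer for the critical SK overlap law. arXiv:2609.14273.

\bibitem{T02} M. Talagrand. Gaussian averages, Bernoulli averages, and Gibbs' measures. \emph{Random Structures Algorithms} 21 (2002), 197--204.

\bibitem{TI} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\bibitem{TII} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume II}. Springer, 2011.

\end{thebibliography}

\end{document}
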